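\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Par}{\mathcal P}
\DeclareMathOperator{\supp}{supp}

\title{Uneven Nash Games and Convex Quadratic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the ``uneven'' generalized Nash game that Lampariello and Sagratella attach to a Stackelberg game has an equilibrium, and we answer this question for all bimatrix games. The uneven game is then bilinear and nonconvex. Nevertheless, its equilibria over an optimal commitment are described by polynomially many convex quadratic inequalities, and every bounded system of such inequalities is realized by some game. Deciding existence is polynomially equivalent to convex quadratic feasibility if the optimal commitment is unique, and to the mixed-binary version of that problem in general. For generic games it takes polynomial time. A real number field is generated by the unique equilibrium of some rational game if and only if it has exactly one real embedding. Finally, in a market with two firms, we identify the followers for which an equilibrium exists against every leader.
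\end{abstract}

\section{Introduction}

Our goal is to determine when the bridge between bilevel programs and Nash games built in \cite{LS17} can be crossed. We consider Stackelberg games, that is, Standard optimistic Bilevel Problems (SBP) in which the follower's feasible set is fixed (see \cite{Dem02} for background):
\begin{equation}\label{eq:sbp}
\begin{array}{cl}
\underset{x,y}{\mbox{minimize}} & F(x,y)\\
\mbox{s.t.} & x\in X,\quad y\in S(x)\triangleq \underset{w\in U}{\operatorname{argmin}}\, f(x,w).
\end{array}
\end{equation}
Lampariello and Sagratella associate with \eqref{eq:sbp} the Generalized Nash Equilibrium Problem (GNEP)
\begin{equation}\label{eq:gnep}
\begin{array}{clccl}
\underset{x,y}{\mbox{minimize}} & F(x,y) & \hspace{50pt} & \underset{w}{\mbox{minimize}} & f(x,w)\\
\mbox{s.t.} & (x,y)\in X\times U & & \mbox{s.t.} & w\in U.\\
& f(x,y)\le f(x,w)
\end{array}
\end{equation}
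The two agents move simultaneously, but the leader may prescribe any $y$ that the follower likes at least as much as its own choice $w$. We call the equilibria of \eqref{eq:gnep} \emph{uneven equilibria}. Each of them yields a global solution of \eqref{eq:sbp}, so the game solves the bilevel program provided that it has an equilibrium \cite[Corollary 3.6 and Remark 3.7]{LS17}.

For this proviso we know only of sufficient conditions. A solution of \eqref{eq:sbp} extends to an equilibrium if it minimizes $F$ on all of $X\times U$, or if $S$ is constant \cite[Proposition 3.4 and Theorem 3.8]{LS17}. In general it need not extend \cite[Example 3.3]{LS17}. The usual existence theorems for GNEPs \cite{FK10} require a convexity that the leader's problem typically lacks. Later work has related a modified game to the stationary points of a relaxed problem with a fully convex lower level \cite{LS20}, and has used the construction for pessimistic problems \cite{LSS19} (see \cite{SZ26} for a recent account). We are not aware of a characterization of existence, or of a study of its complexity.

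The natural test case is that of bimatrix games in mixed strategies. Indeed, an uneven equilibrium can differ from a Nash equilibrium only if the follower has several best replies (Remark \ref{rm:ties}), and such ties are typical of optimal mixed commitments. The two classical models of a bimatrix game are well understood. The vertical one reduces to linear programming \cite{CS06,vSZ10}, the horizontal one to linear complementarity \cite{LH64}, and both always have rational solutions when the data are rational. We show that the uneven model corresponds instead to convex quadratically constrained programming.

The prototype for such a statement is the equivalence between matrix games and linear programs \cite{Dan51,Adl13}. It has been extended to semidefinite and conic programs \cite{ITT22,Dim23,EITT26} by giving the players nonpolyhedral strategy sets. Universality and irrationality theorems for Nash equilibria \cite{Bub79,Dat03} use at least three players. Here there are two players, the strategy sets are simplices, and the curvature comes only from the coupling constraint. Our reductions are exact and need no constraint qualification.

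The results are as follows. Proposition \ref{pr:general} gives an existence criterion for every Stackelberg game with a convex lower level. For bimatrix games, Theorem \ref{th:structure} turns it into polynomially many inequalities $\sqrt{p(w)}+\sqrt{q(w)}\ge1$ with $p$ and $q$ affine. Theorem \ref{th:universal} is the converse: every bounded convex quadratic system, with or without binary variables, is realized by a game. Theorem \ref{th:fields} determines the algebraic numbers that equilibria may require; for instance, a rational game can force $\sqrt[3]2$, but it cannot force $\sqrt2$. Theorem \ref{th:complexity} gives the complexity of deciding existence.

In Section \ref{sec:econ} we turn to a market with two firms. Theorem \ref{th:followers} shows that an equilibrium exists for every objective of the leader exactly when the follower has a dominant plan or at most two plans. We also exhibit markets in which the uneven model gives the leader strictly more than the horizontal one.

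\section{Preliminaries}\label{sec:prel}

The sets $X\subseteq\R^m$ and $U\subseteq\R^n$ are nonempty and compact, $U$ is convex, $F$ and $f$ are continuous, and $f(x,\cdot)$ is convex. We denote by $W$ the feasible set of \eqref{eq:sbp} and by $v$ its optimal value. Solutions are always global. The leader's feasible set in \eqref{eq:gnep} is
$$V(w)\triangleq\{(x,y)\in X\times U:\ f(x,y)\le f(x,w)\}\supseteq W.$$
Thus $(x^*,y^*,w^*)$ is an equilibrium if $w^*\in S(x^*)$ and $(x^*,y^*)$ minimizes $F$ on $V(w^*)$.

In a \emph{bimatrix game}, $X=\Delta_m$ and $U=\Delta_n$ are probability simplices and
$$F(x,y)=x^TAy,\qquad f(x,y)=x^TBy .$$
Both matrices contain costs. We write $e_j$ for a unit vector and $\Delta(J)$ for the set of probability vectors supported in $J$. The set $R_j\triangleq\{x\in\Delta_m: e_j\in S(x)\}$ is a polytope. If $(x,y)$ solves \eqref{eq:sbp}, we call $x$ an \emph{optimal commitment}; in that case $(x,e_j)$ is a solution for every $j\in\supp y$. Hence
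$$v=\min_j\ \min_{x\in R_j}F(x,e_j),$$
as observed in \cite{CS06,vSZ10}. For rational data, linear programming computes $v$ and decides whether the optimal commitment is unique.

A \emph{convex quadratic system} is a finite list of inequalities $g_i(z)\le0$, where the $g_i$ are convex polynomials of degree at most two with rational coefficients. A \emph{mixed} system requires in addition that $z_1,\dots,z_b\in\{0,1\}$, for some $b\ge0$. We denote by CQF and MCQF the problems of deciding whether a system of the first or of the second kind has a real solution. Running times refer to the Turing model, and reductions are polynomial-time many-one reductions.

One planar region, bounded by an arc of a parabola and two half-lines, is used throughout:
$$\Par\triangleq\{(p,q)\in\R^2:\ p\ge0,\ q\ge0,\ \sqrt p+\sqrt q\ge1\}.$$

\begin{lemma}\label{le:parabola}
For real $p$ and $q$, the following are equivalent:
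\begin{enumerate}
\item[(a)] $(p,q)\in\Par$;
\item[(b)] $r^2\le p$ and $(1-r)^2\le q$ for some $r\in\R$;
\item[(c)] $(1-\tau)p+\tau q\ge\tau(1-\tau)$ for all $\tau\in[0,1]$.
\end{enumerate}
Moreover, $(p,1)\in\Par$ if and only if $p\ge0$. For $s\in[0,1]$, we have $(t,t-2s+1)\in\Par$ if and only if $s^2\le t$.
\end{lemma}

\begin{proof}
Given (a), take $r=\min\{1,\sqrt p\}$ to get (b). Given (b), we have $\sqrt p+\sqrt q\ge|r|+|1-r|\ge1$. Condition (c) says that $p,q\ge0$ and that $p/\tau+q/(1-\tau)\ge1$ on $(0,1)$. The infimum of the left-hand side is $(\sqrt p+\sqrt q)^2$, so (c) is equivalent to (a). The claim on $(p,1)$ is immediate. For the last pair, (c) reads $t\ge2s\tau-\tau^2$, and the right-hand side is largest at $\tau=s$.
\end{proof}

We say that a mixed system is in \emph{normal form} if it reads
\begin{equation}\label{eq:normal}
z\in[0,1]^d,\qquad z_1,\dots,z_b\in\{0,1\},\qquad (p_k(z),q_k(z))\in\Par\ \mbox{ for all }k,
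\end{equation}
with finitely many rational affine functions $p_k,q_k$. The next lemma shows that this form is general. The removal of constraints along recession directions in its proof is a standard device, see \cite{LZ99}.

\begin{lemma}\label{le:normal}
The following can be done in polynomial time, without adding binary variables.
\begin{enumerate}
\item[(i)] Any mixed system can be replaced by one that includes the bounds $0\le z\le1$ and is solvable if and only if the original one is.
\item[(ii)] A mixed system that includes these bounds can be put in normal form by adding variables, so that the new solution set projects onto the old one. A solution $z$ at which all nonlinear inequalities are active has exactly one preimage, whose entries lie in $\Q(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Add the inequalities $0\le z_l\le1$ for $l\le b$. Write $g_i(z)=z^TQ_iz+c_i^Tz+\gamma_i$ with $Q_i$ positive semidefinite, and let $N=\bigcap_i\ker Q_i$. Suppose that some $u\in N$ has $c_i^Tu\le0$ for all $i$, with strict inequality for $i=i_0$. Then $u_1=\dots=u_b=0$, so $g_{i_0}$ is not one of the added bounds. Moving far enough along $u$ turns any solution of the other constraints into a solution of all of them. We may therefore delete $g_{i_0}$. We repeat this step, recomputing $N$, as long as possible. If no inequality is left, the system is trivially solvable.

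Otherwise, Stiemke's theorem of the alternative gives rational $\lambda_i>0$ with $\sum_i\lambda_ic_i\perp N$, and linear programming finds them. Split a solution as $z=z'+z''$ with $z'\perp N$ and $z''\in N$. The quadratic $\sum_i\lambda_ig_i$ depends only on $z'$, is strictly convex in $z'$, and is nonpositive at $z$. This bounds $z'$. The numbers $c_i^Tz''\le-g_i(z')$ are then bounded above. They are also bounded below, because $\sum_i\lambda_ic_i^Tz''=0$. Replace $z''$ by the shortest vector of $N$ with the same values $c_i^Tz''$. This changes no $g_i(z)$, hence no binary variable, and it bounds $z''$. By Cramer's rule, all these bounds are at most $2^\pi$, where $\pi$ is a fixed polynomial in the input size. It remains to impose such a bound and to rescale the continuous variables.

(ii) By completing squares, write each nonlinear inequality as $\sum_l\gamma_ls_l(z)^2+\ell(z)\le0$, with rational $\gamma_l>0$ and rational affine $s_l,\ell$. After shifting and scaling $s_l$, which only changes $\ell$ and $\gamma_l$, we may assume that $s_l$ maps the unit cube into $[0,1]$. Replace the inequality by
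$$t_l\in[0,1],\qquad s_l(z)^2\le t_l,\qquad \textstyle\sum_l\gamma_lt_l+\ell(z)\le0,$$
and apply Lemma \ref{le:parabola}. If the original inequality is active, then $t_l=s_l(z)^2$ is forced.
\end{proof}

\section{Existence of uneven equilibria}\label{sec:main}

An equilibrium strategy $w$ of the follower must be a best reply, and it must also put out of reach every outcome that the leader prefers to a solution of \eqref{eq:sbp}. Accordingly, we define the set of \emph{deterrents}
\begin{equation}\label{eq:D}
D\triangleq\{w\in U:\ f(x,w)\le f(x,y)\ \mbox{ for all }(x,y)\in X\times U\mbox{ with }F(x,y)<v\}.
\end{equation}
This set is compact and convex, whatever $F$ and $X$ are.

\begin{proposition}\label{pr:general}
\begin{enumerate}
\item[(i)] A triple $(x^*,y^*,w^*)$ is an equilibrium of GNEP \eqref{eq:gnep} if and only if $(x^*,y^*)$ solves SBP \eqref{eq:sbp} and $w^*\in S(x^*)\cap D$.
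\item[(ii)] A solution $(x^*,y^*)$ extends to no equilibrium if and only if there are pairs $(x^k,y^k)\in X\times U$ with $F(x^k,y^k)<v$, and probabilities $\pi_k$, $k=0,\dots,n$, such that
$$\sum_k\pi_kf(x^k,y^k)<\sum_k\pi_kf(x^k,w)\qquad\forall\,w\in S(x^*).$$
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We claim that $w\in D$ if and only if $F\ge v$ on $V(w)$. If $F\ge v$ on $V(w)$, then $F(x,y)<v$ implies $f(x,w)<f(x,y)$, so $w\in D$. Conversely, let $(x,y)\in V(w)$ have $F(x,y)<v$. Then $y\notin S(x)$. Move $y$ slightly towards a point of $S(x)$. The new point $y'$ still has $F(x,y')<v$, and by convexity $f(x,y')<f(x,y)\le f(x,w)$. Hence $w\notin D$.

At an equilibrium we have $f(x^*,y^*)\le f(x^*,w^*)$ and $w^*\in S(x^*)$, so $(x^*,y^*)\in W$. Since $W\subseteq V(w^*)$, the minimum of $F$ on $V(w^*)$ is $F(x^*,y^*)=v$, and the claim gives $w^*\in D$. The converse follows directly from the claim.

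(ii) The set $S(x^*)\cap D$ is the intersection of the compact convex sets $\{w\in S(x^*): f(x,w)\le f(x,y)\}$ over the pairs with $F(x,y)<v$. By Helly's theorem, it is empty if and only if
$$\min_{w\in S(x^*)}\ \max_{0\le k\le n}\ \big(f(x^k,w)-f(x^k,y^k)\big)>0$$
for some $n+1$ such pairs. The minimax theorem gives the stated form.
\end{proof}

The obstruction in (ii) is a lottery over outcomes that are all better for the leader, and that the follower would rather obey than replace by any fixed best reply to $x^*$. It is a relative of coarse correlation \cite{MV78} and of the exploitation of no-regret learners \cite{DSS19,BSV23}, where the leader needs to gain only on average.

\begin{remark}\label{rm:ties}
If $S(x^*)$ is a singleton at an equilibrium, then $w^*=y^*$ and $X\times\{y^*\}\subseteq V(w^*)$. So $(x^*,y^*)$ is an ordinary Nash equilibrium of the game with costs $F$ and $f$. Any advantage that \eqref{eq:gnep} gives to the leader therefore comes from ties at the lower level.
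\end{remark}

In the rest of this section, all games are bimatrix games with rational entries.

\subsection{From games to convex quadratic systems}

Definition \eqref{eq:D} imposes one linear inequality on $w$ for each point of a nonconvex set. We show that it suffices to inspect the $2\times2$ subgames, each of which contributes at most two parabolas.

\begin{theorem}\label{th:structure}
Given $A,B\in\Q^{m\times n}$, one can compute in polynomial time $O(m^2n^2)$ pairs of rational affine functions $p_k,q_k$ such that
$$D=\{w\in\Delta_n:\ (p_k(w),q_k(w))\in\Par\ \mbox{ for all }k\}.$$
In particular, $D$ is the projection of the solution set of a convex quadratic system of polynomial size.
\end{theorem}

\begin{proof}
\emph{Two rows suffice.} Suppose that $F(x,y)<v$ and $f(x,y)<f(x,w)$. Minimize the linear function $F(\cdot,y)$ over the polytope
$$\{x'\in\Delta_m:\ f(x',y)-f(x',w)=f(x,y)-f(x,w)\}.$$
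An optimal vertex satisfies the same two strict inequalities and has at most two nonzero entries. So it is enough to impose \eqref{eq:D} on the segments $x(t)=(1-t)e_i+te_{i'}$, $t\in[0,1]$. Fix one of them and set
$$\alpha_j(t)=F(x(t),e_j)-v,\qquad \beta_j(t)=f(x(t),e_j),\qquad u(t)=f(x(t),w).$$
These functions are affine in $t$. Only $u$ depends on $w$, and it does so linearly.

\emph{Two columns suffice.} Fix $t$. If no $\alpha_j(t)$ is negative, there is nothing to impose. Otherwise, the closure of $\{y\in\Delta_n:\sum_j\alpha_jy_j<0\}$ is the polytope $\{y\in\Delta_n:\sum_j\alpha_jy_j\le0\}$. Its vertices are the points $e_j$ with $\alpha_j<0$ and the points $(\alpha_ke_j-\alpha_je_k)/(\alpha_k-\alpha_j)$ with $\alpha_j<0\le\alpha_k$. Hence the conditions on $w$ are
\begin{align}
u(t)&\le\beta_j(t) &&\mbox{whenever }\alpha_j(t)<0,\label{eq:c1}\\
u(t)&\le h(t)\triangleq\frac{\alpha_k(t)\beta_j(t)-\alpha_j(t)\beta_k(t)}{\alpha_k(t)-\alpha_j(t)} &&\mbox{whenever }\alpha_j(t)<0\le\alpha_k(t).\label{eq:c2}
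\end{align}

\emph{Elimination of $t$.} For fixed indices, each condition is imposed on a subinterval of $[0,1]$ that does not depend on $w$. We may assume that it is nonempty, with rational endpoints $t_0\le t_1$. If the right-hand side is affine on this interval, the condition amounts to at most two linear inequalities in $w$. This covers \eqref{eq:c1} and the case $t_0=t_1$. It also covers \eqref{eq:c2} when $\delta\triangleq\alpha_k-\alpha_j$ vanishes at an endpoint. In that case $\alpha_j$ and $\alpha_k$ both vanish there, so they are proportional and $h$ is affine.

In the remaining case, $\delta_0\triangleq\delta(t_0)$ and $\delta_1\triangleq\delta(t_1)$ are positive, and by continuity we may impose \eqref{eq:c2} on $[t_0,t_1]$. Put $t=(1-\tau)t_0+\tau t_1$. The function
$$\delta(t)\big[(1-\tau)h(t_0)+\tau h(t_1)-h(t)\big]$$
is a polynomial in $\tau$ of degree at most two that vanishes at $0$ and $1$. It thus equals $\kappa\tau(1-\tau)$ for a rational constant $\kappa$. The slacks $s_0=h(t_0)-u(t_0)$ and $s_1=h(t_1)-u(t_1)$ are affine in $w$, and \eqref{eq:c2} becomes
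$$\big((1-\tau)s_0+\tau s_1\big)\big((1-\tau)\delta_0+\tau\delta_1\big)\ge\kappa\tau(1-\tau)\qquad\forall\,\tau\in[0,1].$$
The endpoints give $s_0,s_1\ge0$, and for $\kappa\le0$ nothing more is required. For $\kappa>0$, divide by $\tau(1-\tau)$ and put $\rho=(1-\tau)/\tau$. The further requirement is
$$\kappa\le\inf_{\rho>0}\big(s_0\delta_1+s_1\delta_0+s_0\delta_0\rho+s_1\delta_1/\rho\big)=\big(\sqrt{s_0\delta_1}+\sqrt{s_1\delta_0}\big)^2 .$$
So \eqref{eq:c2} is equivalent to $(s_0\delta_1/\kappa,\ s_1\delta_0/\kappa)\in\Par$.

Each coefficient is obtained from $v$ and the data by a bounded number of arithmetic operations. Lemma \ref{le:parabola} puts the linear inequalities in the same form, and its item (b) gives the last assertion.
\end{proof}

\subsection{From convex quadratic systems to games}

The following example shows that the parabolas do occur. It is also the building block of the general construction.

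\begin{example}\label{ex:gadget}
For $p,q\in[0,1]$, let
$$A=\begin{pmatrix}0&9&9&9\\9&9&0&1\\9&9&-1&0\end{pmatrix},\qquad
B=\begin{pmatrix}0&1&2&2\\-p&-3&0&-2\\-q&-3&1&0\end{pmatrix}.$$
The second column of $B$ strictly dominates the last two. So $v=0$, the only solution of \eqref{eq:sbp} is $(e_1,e_1)$, and $S(e_1)=\{e_1\}$. For $x=(0,1-\tau,\tau)$, $y=(0,0,1-\sigma,\sigma)$ and $w=e_1$, we find
\begin{equation}\label{eq:gadget}
\begin{aligned}
F(x,y)&=\sigma-\tau,\\
f(x,y)-f(x,w)&=\big[(1-\tau)p+\tau q-\tau(1-\tau)\big]+(2-\tau)(\tau-\sigma).
\end{aligned}
\end{equation}
Letting $\sigma\uparrow\tau$ and using Lemma \ref{le:parabola}, we see that an equilibrium can exist only if $\sqrt p+\sqrt q\ge1$. The next proof, with $d=0$, shows that this condition is also sufficient.
\end{example}

\begin{theorem}\label{th:universal}
Let $Z\subseteq[0,1]^d$ be the solution set of a system in normal form \eqref{eq:normal}. One can construct in polynomial time a bimatrix game and an injective rational affine map $\omega$ such that
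$$\omega(Z)=\{w:\ (x,y,w)\mbox{ is an equilibrium of GNEP \eqref{eq:gnep} for some }x,y\}.$$
If $b=0$, then SBP \eqref{eq:sbp} has a unique solution, so the equilibria correspond bijectively to the points of $Z$.
\end{theorem}

\begin{proof}
\emph{The game.} Let $J_0=\{0,1^+,1^-,\dots,d^+,d^-\}$ be a first block of columns. Define $w=\omega(z)$ by
$$w_0=\frac1{d+1},\qquad w_{l^+}=\frac{z_l}{d+1},\qquad w_{l^-}=\frac{1-z_l}{d+1},$$
with zero entries outside $J_0$. Let $C$ be the image under $\omega$ of the set defined by \eqref{eq:normal} without the binary requirement. By Lemma \ref{le:parabola}, the equations that define the range of $\omega$ can be expressed through $\Par$. Moreover, every affine function agrees on $\Delta(J_0)$ with a linear one. Hence
$$C=\{w\in\Delta(J_0):\ (\hat p_k^Tw,\hat q_k^Tw)\in\Par,\ k=1,\dots,r\}$$
for suitable vectors $\hat p_k,\hat q_k\in\Q^{J_0}$.

The rows of the game form blocks $I_0,I_1,\dots,I_r$. The columns form blocks $J_0,J_1,\dots,J_r$, together with one more column, denoted by $*$. For $k\ge1$, the blocks $I_k$ and $J_k$ have two elements each. The rows of $I_0$ are labeled by the $2b+1$ vectors $\xi\in\{0,\pm be_1,\dots,\pm be_b\}\subseteq\R^b$. Let $c(\xi)\in\R^{J_0}$ have the entry $1\mp\xi_l$ in position $l^\pm$ for $l\le b$, and zeros elsewhere. The matrix $B$ is given by the following table, where $k\ge1$:
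$$\begin{array}{l|cccc}
 & J_0 & * & J_k & J_l\ (l\ne0,k)\\\hline
\mbox{row $\xi$ of }I_0 & c(\xi)^T & 1 & (2,\ 2) & (2,\ 2)\\
\mbox{first row of }I_k & -\hat p_k^T & -3 & (0,\,-2) & (0,\ 0)\\
\mbox{second row of }I_k & -\hat q_k^T & -3 & (1,\ 0) & (0,\ 0)
\end{array}$$
Let $K$ be the largest difference between two entries in the same row of $B$, and put $M=2K+1$. On $I_0\times J_0$, the matrix $A$ has zeros in column $0$ and ones elsewhere. On $I_k\times J_k$, $k\ge1$, it equals $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. All its other entries equal $M$.

\emph{The solutions of the SBP.} Column $*$ strictly dominates the columns in $J_1,\dots,J_r$, so best replies are supported in $J_0\cup\{*\}$. In these columns $A$ is nonnegative, and it vanishes only on $I_0\times\{0\}$. Furthermore, $e_0$ is a best reply to the row $\xi=0$. Therefore $v=0$, and the solutions of \eqref{eq:sbp} are the pairs $(x,e_0)$ with $x\in\Delta(I_0)$ and $e_0\in S(x)$. For such $x$ we have $S(x)\subseteq\Delta(J_0)$. If $b=0$, then $I_0$ is a single row and the solution is unique.

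\emph{The deterrents.} We show that $D\cap\Delta(J_0)=C$. Let $w\in\Delta(J_0)$. For $k\ge1$, $x\in\Delta(I_k)$ and $y\in\Delta(J_k)$, formulas \eqref{eq:gadget} hold with $p=\hat p_k^Tw$ and $q=\hat q_k^Tw$. If $w\in D$, then letting $\sigma\uparrow\tau$ shows that the bracket in \eqref{eq:gadget} is nonnegative for $\tau\in(0,1]$, hence on $[0,1]$. By Lemma \ref{le:parabola}, $w\in C$.

Conversely, let $w\in C$ and set
$$G(x,y)\triangleq f(x,y)-f(x,w)=\sum_{i,j}x_iy_j\big(B_{ij}-(Bw)_i\big).$$
The coefficients of this sum are at most $K$ in absolute value. By \eqref{eq:gadget}, for $k\ge1$,
\begin{equation}\label{eq:margin}
G\ge-F\quad\mbox{at every point of }\Delta(I_k)\times\Delta(J_k)\mbox{ where }F<0.
\end{equation}
Now take any $(x,y)$ with $F(x,y)<0$. Let $\lambda_k$ be the mass of $x$ on $I_k$ and $\mu_k$ the mass of $y$ on $J_k$. Then $\varepsilon=1-\sum_{k=0}^r\lambda_k\mu_k$ is the mass that the product distribution puts outside the diagonal blocks. From $0>F(x,y)\ge-(1-\varepsilon)+M\varepsilon$ we get $\varepsilon<1/2$, so $\lambda_k>1/2$ for some $k$. The other diagonal blocks carry the mass
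$$\theta=\sum_{l\ne k}\lambda_l\mu_l\le(1-\lambda_k)(1-\mu_k)\le\lambda_k(1-\mu_k)\le\varepsilon .$$
Let $F'$ and $G'$ be the contributions of the block $I_k\times J_k$ to $F(x,y)$ and $G(x,y)$. Then
$$0>F(x,y)\ge F'-\theta+M\varepsilon\ge F'+2K\varepsilon .$$
In particular $F'<0$, so $k\ge1$. By \eqref{eq:margin} and homogeneity, $G'\ge-F'>2K\varepsilon$. It follows that $G(x,y)\ge G'-K(\theta+\varepsilon)>0$. Hence $w\in D$.

\emph{The binary variables.} Let $w=\omega(z)\in C$. Since $w_0>0$, the inclusion $w\in S(x)$ implies $e_0\in S(x)$. By Proposition \ref{pr:general}, $w$ is thus part of an equilibrium if and only if $w\in S(x)$ for some $x\in\Delta(I_0)$. Let $\bar\xi$ be the mean of the row labels under $x$. As $f(x,e_0)=0$, the inclusion $w\in S(x)$ says that all columns have nonnegative cost and that those in $\supp w$ have zero cost. Equivalently, for every $l\le b$,
$$|\bar\xi_l|\le1,\qquad z_l>0\Rightarrow\bar\xi_l=1,\qquad z_l<1\Rightarrow\bar\xi_l=-1 .$$
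These conditions are void if $b=0$. If $b\ge1$, they force $z_1,\dots,z_b\in\{0,1\}$. For any such $z$ they are satisfied by the uniform distribution on the rows $(2z_l-1)be_l$, $l=1,\dots,b$.
\end{proof}

\subsection{Irrational equilibria}

Theorems \ref{th:structure} and \ref{th:universal} determine exactly which numbers uneven equilibria may require. Call a number field $E\subseteq\R$ \emph{uniquely real} if the inclusion is its only embedding into $\R$. Its other complex embeddings come in conjugate pairs, so its degree is odd.

\begin{theorem}\label{th:fields}
\begin{enumerate}
\item[(i)] If a rational bimatrix game has an uneven equilibrium, then it has one whose entries generate a uniquely real field.
\item[(ii)] For every uniquely real field $E$, there is a rational bimatrix game with exactly one uneven equilibrium, whose entries generate $E$.
\end{enumerate}
\end{theorem}

\begin{proof}
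(i) Let $(x^*,y^*,w^*)$ be an equilibrium, $J=\supp w^*$ and $j\in\supp y^*$. By Proposition \ref{pr:general}, all triples $(x,e_j,w)$ with
$$x\in\bigcap_{k\in J\cup\{j\}}R_k,\qquad F(x,e_j)=v,\qquad w\in D\cap\Delta(J)$$
are equilibria. By Theorem \ref{th:structure}, they form the projection of the nonempty solution set of a convex quadratic system. As long as this system has two solutions, choose a variable in which they differ and fix it at a rational value in between. By convexity the system stays solvable. We end with a system that has a single solution $z$, which is algebraic by the Tarski--Seidenberg theorem.

Again by convexity, $z$ is also the only solution of the inequalities that are active at $z$. Any embedding of $\Q(z)$ into $\R$ maps $z$ to a real point at which these inequalities hold with equality. It therefore fixes $z$, so $\Q(z)$ is uniquely real. The entries of the equilibrium generate a subfield $E'$. Since $[\Q(z):E']$ is odd, every real embedding of $E'$ extends to a real embedding of $\Q(z)$. Hence $E'$ is uniquely real too.

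(ii) For $E=\Q$ take a $1\times1$ game. Otherwise, let $E=\Q(\alpha)$ and let $\alpha_1,\dots,\alpha_d$ be the other conjugates of $\alpha$, none of which is real. Put $\gamma(t)=(t,t^2,\dots,t^d)$. By the Vandermonde determinant, the vectors $u_k=\gamma(\alpha_k)-\gamma(\alpha)$ form a basis of $\mathbb C^d$, and they come in conjugate pairs. Taking the real and imaginary parts of one vector from each pair gives a basis of $\R^d$. Let $H$ be the positive definite matrix for which this basis is orthonormal. Then $u_k^THu_k=0$ for all $k$. So the strictly convex polynomial
$$g(z)=(z-\gamma(\alpha))^TH(z-\gamma(\alpha))$$
belongs to the space $L$ of real polynomials of degree at most two that vanish at $\gamma(\alpha),\gamma(\alpha_1),\dots,\gamma(\alpha_d)$.

Membership in $L$ means that the composition with $\gamma$ is divisible by the minimal polynomial of $\alpha$. This is a system of rational linear equations, so rational polynomials are dense in $L$. Therefore $g$ is a convex combination of rational $g_i\in L$ that are close enough to $g$ to be strictly convex. The system $g_i(z)\le0$ implies $g(z)\le0$. Its only solution is thus $\gamma(\alpha)$, where all its inequalities are active. Move this point into the unit cube by a rational affine change of variables, and apply Lemma \ref{le:normal}(ii) and Theorem \ref{th:universal}.
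\end{proof}

\begin{example}
Let $\alpha=\sqrt[3]2$ and consider the three filled ellipses
$$\lambda(z_1^2-z_2)-\mu(z_1z_2-2)+(z_2^2-2z_1)\le0,\qquad(\lambda,\mu)\in\{(1,1),(2,1),(2,2)\}.$$
They all contain $(\alpha,\alpha^2)$. The pair $(\lambda,\mu)=(\alpha^2,\alpha)$ is a convex combination of the three listed pairs. For it, the left-hand side is the positive definite form $\alpha^2u_1^2-\alpha u_1u_2+u_2^2$ in $u=z-(\alpha,\alpha^2)$. So the ellipses have no other common point (compare the irrational examples in \cite{BDH23}), and we obtain a game whose only equilibrium generates $\Q(\sqrt[3]2)$. In contrast, no entry of a unique equilibrium can be a quadratic irrational.
\end{example}

\subsection{The complexity of existence}

We call a game \emph{regular} if it has a unique optimal commitment $x^*$ and the columns of the submatrix $B_{IJ}$ are affinely independent, where $I=\supp x^*$ and $S(x^*)=\Delta(J)$. Regularity can be checked in polynomial time.

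\begin{theorem}\label{th:complexity}
Consider the problem of deciding whether a rational bimatrix game has an uneven equilibrium.
\begin{enumerate}
\item[(i)] For arbitrary games, it is polynomially equivalent to MCQF. In particular, it is NP-hard.
\item[(ii)] For games with a unique optimal commitment, it is polynomially equivalent to CQF.
\item[(iii)] For regular games, it is solvable in polynomial time. If an equilibrium exists, a rational one can be computed in polynomial time.
\end{enumerate}
For all $m$ and $n$, Lebesgue almost every pair of real $m\times n$ matrices is regular.
\end{theorem}

\begin{proof}
The reductions from MCQF and CQF are given by Lemma \ref{le:normal} and Theorem \ref{th:universal}. Note that MCQF contains binary linear feasibility. We turn to the opposite reductions.

(i) Let $K$ bound all differences of two entries of $A$ and of two entries of $B$. By Proposition \ref{pr:general}, an equilibrium exists if and only if there are $x\in\Delta_m$, $w\in D$ and $s,t\in\{0,1\}^n$ with $\sum_jt_j=1$ and, for all $j$ and $k$,
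$$w_j\le s_j,\quad t_j\le s_j,\quad f(x,e_j)-f(x,e_k)\le K(1-s_j),\quad F(x,e_j)-v\le K(1-t_j).$$
By Theorem \ref{th:structure}, this is an instance of MCQF.

(ii) Compute $x^*$ and $J$. By Theorem \ref{th:structure}, deciding whether $D\cap\Delta(J)\ne\emptyset$ is an instance of CQF.

(iii) Let $(x^*,e_j)$ solve \eqref{eq:sbp}. If $|I|=1$, the columns of $B_{IJ}$ are equal numbers. Then $J=\{j\}$, and we only have to test whether $e_j\in D$.

Let $|I|\ge2$ and put $a=(A_{ij}-v)_{i\in I}$, so that $a^Tx_I^*=0$. We claim that $a\ne0$. The vectors $B_{Ik}-B_{Ij}$, $k\in J\setminus\{j\}$, are linearly independent. So the set of $u\in\R^I$ that have a positive inner product with all of them is open and nonempty. Choose such a $u$ that is not parallel to $x^*_I$. For small $\varepsilon>0$, normalizing $x_I^*+\varepsilon u$ gives a point of $R_j\cap\Delta(I)$ other than $x^*$. If $a$ were zero, this would be a second optimal commitment.

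Now let $w\in D\cap\Delta(J)$ and $c=B_{Ij}-B_{IJ}w_J$, so that $c^Tx_I^*=0$. Applying \eqref{eq:D} to $y=e_j$ and to the normalization of $x_I^*+\varepsilon u$, we see that $a^Tu<0$ implies $c^Tu\ge0$ for every $u\in\R^I$. Hence $c$ is a multiple of $a$, that is,
$$B_{IJ}w_J\in B_{Ij}+\R a,\qquad \textstyle\sum_{k\in J}w_k=1 .$$
By affine independence, these conditions confine $w$ to a rational line, which we can compute.

Membership $(p,q)\in\Par$ means that $p,q\ge0$ and that $p+q\ge1$ or $4pq\ge(1-p-q)^2$. Along the line, the compact convex set $D\cap\Delta(J)$ is therefore determined by the signs of polynomially many rational polynomials of degree at most two in one variable. Consider the real roots of those that are not identically zero. If the set has more than one point, it contains a whole gap between consecutive roots. If it is a single point, this point is a root and has degree at most two, so it is rational by Theorem \ref{th:fields}(i). It thus suffices to test the rational roots and one rational point in each gap. Roots of rational quadratics can be sorted and separated in polynomial time, which proves (iii).

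Finally, for almost every $B$ and every set $I$ of rows, any at most $|I|+1$ columns of $B$ restricted to $I$ are affinely independent. The columns of $B_{IJ}$ lie on a hyperplane with normal $x_I^*$, so there are at most $|I|$ of them and they are affinely independent. For fixed $B$, the linear functionals $A\mapsto x^TAe_j$, with $x$ a vertex of $R_j$, are finitely many and pairwise distinct. For almost every $A$ exactly one of them is smallest, and then the optimal commitment is unique.
\end{proof}

\begin{remark}
We do not claim that case (ii) is solvable in polynomial time. For positive integers $a_i$ and $k$, the inequality $\sum_i\sqrt{a_i}\ge k$ holds if and only if the system $z_i^2\le a_i$, $\sum_iz_i\ge k$ is solvable. A polynomial algorithm for case (ii) would thus also solve the sum-of-square-roots problem \cite{ABKM09} in polynomial time. In all three cases, SBP \eqref{eq:sbp} itself requires only $n$ linear programs.
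\end{remark}

\section{Applications in economics}\label{sec:econ}

We consider a finite counterpart of the market in \cite[Section 4]{LS17}. Firm 1 has $m$ production plans, firm 2 has $n$, and both may randomize. The real matrices $A$ and $B$ contain their losses. The horizontal model is the ordinary Nash game, the vertical model is \eqref{eq:sbp}, and the uneven model is \eqref{eq:gnep}.

Every Nash equilibrium lies in $W$, so in the horizontal model firm 1 loses at least $v$. In the uneven model it loses exactly $v$, provided that there is an equilibrium. We now ask when firm 2 alone guarantees existence, and when firm 1 strictly gains.

\subsection{Existence against every leader}

A plan of firm 2 is \emph{dominant} if it is a best reply to every $x\in\Delta_m$. This includes the case of a constant mapping $S$, treated in \cite[Theorem 3.8]{LS17}. There is exactly one other favorable case. It parallels the fact that a no-regret learner with two actions cannot be exploited beyond the Stackelberg value \cite{DSS19}.

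\begin{theorem}\label{th:followers}
For $B\in\R^{m\times n}$, the following are equivalent:
\begin{enumerate}
\item[(a)] for every $A$, GNEP \eqref{eq:gnep} has an equilibrium;
\item[(b)] for every $A$, every solution of SBP \eqref{eq:sbp} extends to an equilibrium;
\item[(c)] firm 2 has a dominant plan, or $n\le2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $f_j(x)=f(x,e_j)$. Clearly (b) implies (a).

(c)$\Rightarrow$(b). A dominant plan belongs to $D$ and to every $S(x)$, so Proposition \ref{pr:general} applies. Suppose that $n=2$ and that no plan is dominant. Then $h=f_2-f_1$ takes both signs. We have $F(x,e_1)\ge v$ where $h(x)\ge0$, and $F(x,e_2)\ge v$ where $h(x)\le0$. By linear programming duality, there are $\mu_1,\mu_2\ge0$ with
$$F(x,e_1)-v\ge\mu_1h(x),\qquad F(x,e_2)-v\ge-\mu_2h(x)\qquad\forall\,x\in\Delta_m .$$
If $\mu\triangleq\mu_1+\mu_2=0$, then $F\ge v$ everywhere and $D=\Delta_2$. Otherwise put $w=(\mu_2,\mu_1)/\mu$. The two inequalities give
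$$F(x,y)-v\ge\mu\big(f(x,w)-f(x,y)\big)\qquad\forall\,(x,y)\in\Delta_m\times\Delta_2 .$$
Hence $w\in D$. At a solution $(x^*,y^*)$ the left-hand side vanishes, so $w\in S(x^*)$.

(a)$\Rightarrow$(c). Suppose that (a) holds, that $n\ge3$ and that no plan is dominant. Define
$$F^{kl}(x,y)=y_k\big(f_l(x)-f_k(x)\big),\qquad H_{kl}=\{x\in\Delta_m:\ f_l(x)<f_k(x)\}.$$
Each $F^{kl}$ is bilinear and nonnegative on $W$. So $v\ge0$ whenever $F$ is a nonnegative combination of these functions.

Take first $F=F^{kl}$. For $x\in H_{kl}$, we have $F(x,y)<0$ on the dense set of all $y$ with $y_k>0$. Every deterrent is therefore a best reply to $x$. By (a) a deterrent exists, and any plan in its support is a best reply throughout $H_{kl}$. Choose $k,l$ with $f_k\ne f_l$. Since $H_{kl}\cup H_{lk}$ is dense in $\Delta_m$, there are two plans $i,j$ such that the optimal value of firm 2 equals $\min\{f_i,f_j\}$ everywhere. Neither is dominant, so $H_{ij}$ and $H_{ji}$ are both nonempty.

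Now let $k$ be a third plan. By symmetry we may assume that $f_k\ne f_i$. On the relatively open set $H_{ji}$ we have $f_k\ge f_i$, so $f_k(\bar x)>f_i(\bar x)$ for some $\bar x\in H_{ji}$. Choose $\varepsilon>0$ so small that $\bar y=(1-\varepsilon)e_i+\varepsilon e_k$ satisfies $f(\bar x,\bar y)<f_j(\bar x)$. Take $F=F^{ij}+MF^{ki}$, with $M>0$ so large that $F(\bar x,\bar y)<0$, and let $w$ be a deterrent.

For $x\in H_{ij}$ and $y=(1-\eta)e_j+\eta e_i$ with $\eta\in(0,1)$, we have $F(x,y)<0$. Letting $\eta\downarrow0$ gives $f(x,w)\le f_j(x)$, and equality holds because $j$ is a best reply to $x$. The linear functions $f(\cdot,w)$ and $f_j$ thus agree on a nonempty relatively open set, hence on $\Delta_m$. But then $f(\bar x,\bar y)<f(\bar x,w)$, which contradicts $w\in D$.
\end{proof}

\subsection{Firms competing for a fixed revenue}

Suppose that, under plans $i$ and $j$, firm 1 loses the revenue $T_{ij}$ to firm 2, and that the plans cost $c_i$ and $d_j$. Then
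$$A_{ij}=T_{ij}+c_i,\qquad B_{ij}=-T_{ij}+d_j .$$
This game is strategically zero-sum \cite{MV78}. With $\Gamma_{ij}=T_{ij}+c_i-d_j$, we have
$$F(x,y)=x^T\Gamma y+d^Ty,\qquad f(x,y)=-x^T\Gamma y+c^Tx,$$
so its Nash equilibria are the saddle points of $\Gamma$.

\begin{proposition}
Let $(\bar x,\bar w)$ be a Nash equilibrium, and let $j$ be a cheapest plan of firm 2. Suppose that $e_j\in S(\bar x)$, as is the case if $\bar w$ has full support. Then $(\bar x,e_j,\bar w)$ is an uneven equilibrium, and
$$F(\bar x,\bar w)-F(\bar x,e_j)=d^T\bar w-d_j .$$
\end{proposition}

\begin{proof}
Let $\zeta=\bar x^T\Gamma\bar w$. For $(x,y)\in V(\bar w)$ we have $x^T\Gamma y\ge x^T\Gamma\bar w\ge\zeta$, and hence $F(x,y)\ge\zeta+d_j$. Since $e_j$ and $\bar w$ are both best replies to $\bar x$, we have $\bar x^T\Gamma e_j=\zeta$. So $(\bar x,e_j)\in V(\bar w)$ attains this bound, while $F(\bar x,\bar w)=\zeta+d^T\bar w$.
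\end{proof}

Thus firm 1 gains exactly what firm 2 spends, in the horizontal model, above the cost of its cheapest plan. For example, let $T$ be the $2\times2$ identity matrix, $c=0$ and $d=(0,\frac12)$. The only Nash equilibrium is $\bar x=(\frac14,\frac34)$, $\bar w=(\frac12,\frac12)$. Firm 1 loses $\frac12$ in the horizontal model and $\frac14$ in the uneven and vertical models.

\begin{thebibliography}{99}\small

\bibitem{Adl13} I. Adler, The equivalence of linear programs and zero-sum games, \emph{Int. J. Game Theory} 42 (2013), 165--177.

\bibitem{ABKM09} E. Allender, P. B\"urgisser, J. Kjeldgaard-Pedersen, P. B. Miltersen, On the complexity of numerical analysis, \emph{SIAM J. Comput.} 38 (2009), 1987--2006.

\bibitem{BDH23} D. Bienstock, A. Del Pia, R. Hildebrand, Complexity, exactness, and rationality in polynomial optimization, \emph{Math. Program.} 197 (2023), 661--692.

\bibitem{BSV23} W. Brown, J. Schneider, K. Vodrahalli, Is learning in games good for the learners?, arXiv:2305.19496 (2023).

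\bibitem{Bub79} V. Bubelis, On equilibria in finite games, \emph{Int. J. Game Theory} 8 (1979), 65--79.

\bibitem{CS06} V. Conitzer, T. Sandholm, Computing the optimal strategy to commit to, \emph{Proc. 7th ACM Conference on Electronic Commerce} (2006), 82--90.

\bibitem{Dan51} G. B. Dantzig, A proof of the equivalence of the programming problem and the game problem, in \emph{Activity Analysis of Production and Allocation}, Wiley (1951), 330--335.

\bibitem{Dat03} R. S. Datta, Universality of Nash equilibria, \emph{Math. Oper. Res.} 28 (2003), 424--432.

\bibitem{Dem02} S. Dempe, \emph{Foundations of Bilevel Programming}, Kluwer (2002).

\bibitem{DSS19} Y. Deng, J. Schneider, B. Sivan, Strategizing against no-regret learners, arXiv:1909.13861 (2019).

\bibitem{Dim23} N. Dimou, On the equivalence of zero-sum games and conic programs, arXiv:2302.03066 (2023).

\bibitem{EITT26} J. Elliott, C. Ickstadt, T. Theobald, E. Tsigaridas, On the equivalence of semidefinite programming and zero-sum semidefinite games, arXiv:2604.22495 (2026).

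\bibitem{FK10} F. Facchinei, C. Kanzow, Generalized Nash equilibrium problems, \emph{Ann. Oper. Res.} 175 (2010), 177--211.

\bibitem{ITT22} C. Ickstadt, T. Theobald, E. Tsigaridas, Semidefinite games, arXiv:2202.12035 (2022).

\bibitem{LS17} L. Lampariello, S. Sagratella, A bridge between bilevel programs and Nash games, \emph{J. Optim. Theory Appl.} 174 (2017), 613--635. Statement numbers refer to arXiv:1510.06695.

\bibitem{LS20} L. Lampariello, S. Sagratella, Numerically tractable optimistic bilevel problems, \emph{Comput. Optim. Appl.} 76 (2020), 277--303.

\bibitem{LSS19} L. Lampariello, S. Sagratella, O. Stein, The standard pessimistic bilevel problem, \emph{SIAM J. Optim.} 29 (2019), 1634--1656.

\bibitem{LH64} C. E. Lemke, J. T. Howson, Equilibrium points of bimatrix games, \emph{J. Soc. Indust. Appl. Math.} 12 (1964), 413--423.

\bibitem{LZ99} Z.-Q. Luo, S. Zhang, On extensions of the Frank--Wolfe theorems, \emph{Comput. Optim. Appl.} 13 (1999), 87--110.

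\bibitem{MV78} H. Moulin, J.-P. Vial, Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon, \emph{Int. J. Game Theory} 7 (1978), 201--221.

\bibitem{SZ26} O. Stein, A. Zemkoho, A true single-level reformulation for pessimistic bilevel optimization, arXiv:2609.38014 (2026).

\bibitem{vSZ10} B. von Stengel, S. Zamir, Leadership games with convex strategy sets, \emph{Games Econ. Behav.} 69 (2010), 446--457.

\end{thebibliography}
\end{document}
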